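# Complexity of Equilibria in Second-Price, First-Price and All-Pay Auctions under Uniform Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian Nash equilibria of single-item auctions with independent private values, evenly spaced bids and uniform tie-breaking. We show that finding an equilibrium of the *second-price* auction to inverse-polynomial accuracy is PPAD-complete. This holds when bidders overbid by at most one increment, and it holds without any restriction on strategies when there is a reserve price of one increment. We then prove PPAD-completeness, for unrestricted strategies, for the first-price auction, the all-pay auction, and every other fixed mixture of the three payment rules. Earlier PPAD-hardness results for first-price auctions needed subjective priors, correlated values or a specially designed tie-breaking rule. In our instances the numbers of bidders and bids grow, and the accuracy is much finer than one increment.

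## 1 Introduction

The second-price auction is the standard example of a mechanism in which bidders have nothing to compute: each should bid her value [Vic61]. This presumes that the value is an available bid. In practice bids come in increments, and a bidder whose value lies between two bids must round it. Rounding down loses some profitable ties, and rounding up wins some unprofitable ones. The right choice depends on how the other bidders round.

For first-price auctions, Chen and Peng [CP23] discovered that ties can encode hard problems. They proved PPAD-completeness for independent common priors, using a *trilateral* tie-breaking rule that is part of the input and carries the wiring of a circuit. Their result raises two questions. Does the hardness come from this unusual rule? And can a seller who uses a bid grid avoid it by switching to another familiar format?

In this paper the answer to both questions is no. We fix the grid $\{0,\Delta,2\Delta,\dots,1\}$ and the uniform tie-breaking rule, so that the circuit must be encoded in the value distributions alone.

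### 1.1 Our results

Throughout, values are independent, the priors are common knowledge and have piecewise-constant densities, and $1/\Delta$ and $1/\epsilon$ are given in unary. The number of bidders is $n$.

**Theorem 1.1 (Second-price auctions).** *Finding an $\epsilon$-approximate Bayesian Nash equilibrium of a second-price auction with uniform tie-breaking is PPAD-complete, already for $\epsilon=1/\mathrm{poly}(n)$, in each of the following settings:*

*(a) there is no reserve price, and no bid may exceed the bidder's value by more than $\Delta$;*

*(b) there is a reserve price $\Delta$, and strategies are unrestricted.*

The condition in (a) excludes only weakly dominated bids, so it is also hard to find an equilibrium in undominated strategies. Some condition is necessary: without a reserve, it is an equilibrium for one bidder to bid $1$ and for the rest to bid $0$. Rounding up must be permitted, since otherwise rounding down is dominant.

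For $\lambda,\mu\ge0$ with $\lambda+\mu\le1$, the *$(\lambda,\mu)$-auction* charges each bidder
$$(1-\lambda-\mu)\cdot(\text{first-price payment})+\lambda\cdot(\text{second-price payment})+\mu\cdot(\text{her bid}).$$
The first-price, second-price and all-pay auctions are $(0,0)$, $(1,0)$ and $(0,1)$.

**Theorem 1.2 (All other mixtures).** *Fix rational $\lambda,\mu\ge 0$ with $\lambda+\mu\le1$ and $\lambda<1$. Finding an $\epsilon$-approximate Bayesian Nash equilibrium of the $(\lambda,\mu)$-auction with uniform tie-breaking is PPAD-complete, already for $\epsilon=1/\mathrm{poly}(n)$. No restriction on strategies is needed.*

The first-price case gives hardness in the model of [CP23] under the uniform rule. Hence their PTAS for that rule cannot be improved to an FPTAS unless PPAD $\subseteq$ FP.

The accuracy cannot be made constant in either theorem. For first-price auctions this follows from the PTAS. For second-price auctions, rounding down is a $\Delta$-approximate equilibrium. Our priors are also far from smooth. Finally, the theorems concern these payment rules and not all payment rules: Myerson's payments [Mye81], which depend on the number of tied bidders, make rounding down dominant on the same grid.

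### 1.2 Related work

**First-price auctions.** Filos-Ratsikas, Giannakopoulos, Hollender, Lazos and Poças [FGH+23] proved PPAD-completeness for subjective priors. Discrete values and correlated priors were studied in [FGHK24, FGHK25]. Chen, Chen, Cui, Pires and Stockwell [CCC+26] proved PPAD-completeness of mixed equilibria for correlated priors, and they describe the independent case as open. For identically distributed continuous values, [FGHK26] gives efficient algorithms. That paper also shows that with discrete values it is NP-hard to decide whether an approximate *pure* equilibrium exists. In our setting equilibria always exist.

**Other formats.** Discrete bids have been studied in ascending auctions [RH94] and under communication constraints [BNS07]. Mixtures of first and second price appear in [Plu92]. Blume and Heidhues [BH04] showed that a reserve price removes the untruthful equilibria of the continuous second-price auction, which motivates Theorem 1.1(b). Pacing equilibria of second-price markets with many items and budgets are PPAD-complete [CKK21]; see also [Shi26]. We know of no earlier hardness result for a single second-price auction with independent values.

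### 1.3 Technical overview

We borrow two devices from [CP23]. Every bidder has value near zero with high probability, which makes winning probabilities nearly linear. Also, variables are encoded by small pieces of probability mass placed around jump points. With these devices we confine all equilibria to a neighborhood of a chosen *reference profile*. There the equilibrium conditions become an affine variational inequality. Its matrix is the Jacobian of the jump points plus a nonnegative diagonal of our choice.

The difficulty is that this Jacobian has too much structure. For $\lambda<1$ it is skew-symmetric to leading order. For $\lambda=1$ it is symmetric when the bidders are alike. Chen and Peng meet a similar skew-symmetry and remove it with the trilateral rule, which we cannot do.

**Technical highlight: computing in the kernel.** We make the leading-order matrix highly singular. Equilibrium then forces the variables into its kernel, and on the kernel the *next* order decides the outcome. Each bid level contributes only a simple term, but a kernel vector can span many levels, and these terms can be made to add up to the matrix of a circuit.

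**Two constructions.** For second-price and all-pay auctions, each circuit node is carried by a bidder whose jump points move together across the levels. One further bidder couples these bidders at separate places on the grid. For most mixtures, including first-price, we use the leading-order equations as a machine that copies and adds numbers from one level to the next. The machine brings each pair of variables in turn to two designated bidders, where they interact.

## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$, and $e_j$ for a unit vector. Unmarked norms are maximum norms or the operator norms they induce. A matrix $M$ is *monotone* if $x^\top Mx\ge0$ for all $x$. Constants may depend on $(\lambda,\mu)$.

### 2.1 Model

The bid $j\Delta$ is *level* $j$, and the move from level $j-1$ to level $j$ is *step* $j$. The item goes to a uniformly random highest bidder. With reserve price $\Delta$, level $0$ never wins and the price is at least $\Delta$.

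We describe bidder $i$'s prior by a non-increasing function $V_i$. Her *type* $s$ is uniform on $[0,1]$ and her value is $V_i(s)$. The *regret* of a type is the utility of its best bid minus its actual utility.

**Definition 2.1.** A strategy profile is an *$\epsilon$-approximate Bayesian Nash equilibrium* (BNE) if every bidder's expected regret is at most $\epsilon$.

Let $q_{ij}$ be the probability that bidder $i$ bids at level $j$ or above. We assume that these numbers can be computed from the given strategies, as they can from jump points. The monotone strategy that bids at least $j\Delta$ exactly when $s<q_{ij}$ has the same bid distribution. It has at least the same utility, because the winning probability increases with the bid and payments do not depend on values. So we identify a profile with the array $q$. Define
$$G_{ij}=\prod_{k\ne i}(1-q_{kj}),\qquad H_{ij}=\int_0^1\prod_{k\ne i}\big(1-(1-t)q_{kj}-tq_{k,j+1}\big)\,dt .$$
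Then $G_{ij}$ is the probability that all rivals bid below level $j$. By breaking ties with uniform lottery tickets $t$, we see that $H_{ij}$ is the probability of winning at level $j$.

Step $j$ raises the winning probability by $W_{ij}=H_{ij}-H_{i,j-1}$. It raises the first-price payment by $\Delta(jW_{ij}+H_{i,j-1})$, the second-price payment by $\Delta(jW_{ij}+H_{i,j-1}-G_{ij})$, and the all-pay payment by $\Delta$. So it raises the payment in the mixture by
$$C_{ij}=\Delta\big((1-\mu)jW_{ij}+B_{ij}\big),\qquad B_{ij}=\mu+(1-\mu)H_{i,j-1}-\lambda G_{ij}.$$
Type $s$ gains $g_{ij}(s)=W_{ij}V_i(s)-C_{ij}$ from the step. The *jump point* $\tau_{ij}=C_{ij}/W_{ij}$ depends only on the rivals' entries at $j-1$, $j$ and $j+1$.

For $\lambda=1$, put $\Theta^-_{ij}=G_{ij}-H_{i,j-1}$ and $\Theta^+_{ij}=H_{ij}-G_{ij}$. These are the probabilities of losing a tie at level $j-1$ and of winning one at level $j$. Then
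$$g_{ij}(s)=\Theta^-_{ij}\big(V_i(s)-(j-1)\Delta\big)+\Theta^+_{ij}\big(V_i(s)-j\Delta\big).\tag{1}$$
A reserve changes only the first step, whose gain becomes $H_{i1}(V_i(s)-\Delta)$.

Call $q$ *single-peaked* if, for every $i$ and $s$, no negative term of the sequence $g_{i1}(s),g_{i2}(s),\dots$ precedes a positive one. By (1), this always holds when $\lambda=1$. For single-peaked $q$, the expected regret of $i$ is $\sum_j\big(\int_{q_{ij}}^1g_{ij}^++\int_0^{q_{ij}}g_{ij}^-\big)$, where $g^\pm$ are the positive and negative parts. So a single-peaked $\epsilon$-approximate BNE satisfies
$$\int_{q_{ij}}^{s'}g_{ij}(s)\,ds\le\epsilon\qquad\text{for all }i,j,s'.\tag{2}$$

Membership in PPAD is proved in Appendix A.

### 2.2 Box problems

An instance $\mathrm{Box}(M,c)$ consists of a matrix $M$, a vector $c$ and a box $\prod_a\mathcal X_a$ containing $0$. A point $x$ of the box is a *$\zeta$-solution* if
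$$(y-x_a)(Mx+c)_a\ge-\zeta\qquad\text{for all }a\text{ and all }y\in\mathcal X_a.$$

Let $\mathsf T$ denote truncation to $[0,1]$. In a generalized circuit [CDT09], each node $v$ has a constraint $x_v=\mathsf T(x_{v_1}+x_{v_2})\pm\kappa$ or $x_v=\mathsf T(1-x_{v_1})\pm\kappa$. For some constant $\kappa>0$, finding a solution in $[0,1]^N$ is PPAD-hard [Rub18, FGH+23].

**Lemma 2.2.** *For some constant $\zeta_0>0$, it is PPAD-hard to find a $\zeta_0$-solution of $\mathrm{Box}(I+A,c)$ on $[0,1]^{2N}$. Here $A=\begin{pmatrix}0&A'\\A''&0\end{pmatrix}$ has $N\times N$ integer blocks, $\|A\|\le2$ and $\|c\|\le1$.*

*Proof.* Use variables $z_v$ and $u_v$ for each node. The row of $u_v$ is $u_v-z_v$. The row of $z_v$ is $z_v-u_{v_1}-u_{v_2}$ or $z_v-(1-u_{v_1})$, according to the gate. For a row $x_a-f$, the choice $y=\mathsf T(f)$ gives $(y-x_a)^2\le(y-x_a)(f-x_a)\le\zeta_0$. So $z$ solves the circuit with error $3\sqrt{\zeta_0}$. ∎

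## 3 PPAD-hardness

We construct the auctions in Section 3.1 and locate their equilibria in Section 3.2. Section 3.3 reduces both theorems to a statement about Jacobians, which is proved in Sections 4 and 5.

### 3.1 Construction of the auctions

**Reference profile.** Take $n,m\ge10$ and $\delta\le(nm)^{-c_0}$, for a large constant $c_0$. The notations $O^*$ and $\Omega^*$ hide factors polynomial in $n$ and $m$, but not in $1/\delta$. Choose masses $p_{ij}\in[1/2,2]$ for $j\in[m]$, put $p_{ij}=0$ for $j>m$, and let
$$\bar q_{ij}=\delta\sum_{l\ge j}p_{il}\qquad(j\ge1).$$
We impose the following conditions.

- If $\lambda=1$, then $\Delta=1/(m+1)$ and $n>m+1$.
- If $\lambda<1$, then $\Delta=\delta$, and $p_{ij}-p_{i,j+1}\ge1/(2m^2)$ for $j\in[m]$.

Write $\bar\tau_{ij}=\tau_{ij}(\bar q)$ and $d_{ij}=(p_{i,j-1}+p_{ij})/2$.

**Anchor values.** For $\lambda=1$, let $v_{ij}=j\Delta$. By (1), for $2\le j\le m$ the point $\bar\tau_{ij}$ lies between $v_{i,j-1}$ and $v_{ij}$, at distance at least $\Delta/6$ from both.

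For $\lambda<1$, let $L_{ij}(q)=\frac12\sum_{k\ne i}(q_{k,j-1}-q_{k,j+1})$. Whenever all $q_{k1}=O^*(\delta)$, telescoping the difference of the two products in $W_{ij}$ gives
$$W_{ij}=(1-O^*(\delta))L_{ij}(q),\qquad B_{ij}=1-\lambda+O^*(\delta)\qquad(j\ge2).\tag{3}$$
Hence $\bar\tau_{ij}=(1-\lambda)/\sum_{k\ne i}d_{kj}+O^*(\delta)$ for $2\le j\le m+1$. These numbers lie between $\Omega^*(1)$ and $1/2$, and they increase with $j$ by gaps of $\Omega^*(1)$. Let $v_{i1}=\bar\tau_{i2}/2$, and let $v_{ij}=(\bar\tau_{ij}+\bar\tau_{i,j+1})/2$ for $2\le j\le m$.

**The problems we can realize.** Choose a set $\mathcal I\subseteq[n]\times[5:m-1]$ of *flexible* coordinates. Let $\mathcal J=(\partial\tau_a/\partial q_b)_{a,b\in\mathcal I}$, evaluated at $\bar q$.

**Proposition 3.1.** *Let $M=S\mathcal JS'+D$, where $S,S'$ are positive diagonal matrices and $D$ is a nonnegative diagonal matrix. Suppose $P$ bounds $n,m,1/\delta,1/\zeta$, the endpoints of a box, and the entries of $S^{\pm1},S'^{\pm1},D,c$. In time polynomial in $P$ and the input length, one can construct priors and $\epsilon=1/\mathrm{poly}(P)$ such that every $\epsilon$-approximate BNE yields a $\zeta$-solution of $\mathrm{Box}(M,c)$. For $\lambda=1$ this holds in both settings of Theorem 1.1.*

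Rescaling rows and variables reduces the proposition to the case $S=S'=I$. We write $O_P$ to hide factors polynomial in $P$.

**Value distributions.** Let $\omega$ be a sufficiently small inverse polynomial in $P$, and let $\epsilon=\omega^3$. The *window* of $a\in\mathcal I$ is the interval $\bar q_a+\omega\mathcal X_a$, whose length is at most $\delta^2$. The window of any other pair $(i,j)$ with $j\in[m+1]$ is the point $\bar q_{ij}$. Define $V_i$ as follows.

- On a flexible window, $V_i(\bar q_a+\omega x)=\bar\tau_a-\omega(D_{aa}x+c_a)$.
- Between the windows of $(i,j+1)$ and $(i,j)$, we set $V_i=v_{ij}$. These are the *anchor types* of level $j$, and they have mass at least $\delta/3$.
- For $s>\bar q_{i1}$, we set $V_i=0$. These types are *inactive*, and all others are *active*.

Each $V_i$ is non-increasing and piecewise linear. The actual prior is $V_i(s)+\epsilon(1-s)$, which has a piecewise-constant density. This tilt changes regrets by at most $\epsilon$, so we analyze $V_i$ itself and absorb the factor $2$.

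### 3.2 Basic properties

**Lemma 3.2 (Localization).** *Let $q$ be an $\epsilon$-approximate BNE. After an explicit change of its entries by $O^*(\epsilon/\delta)$, it is a single-peaked $O^*(\epsilon/\delta)$-approximate BNE with the following property. For all $i$ and $4\le j\le m$, we have $W_{ij}=\Omega^*(\delta)$, and $q_{ij}$ is within $O^*(\epsilon/\delta^2)$ of its window.*

*Proof.* For the last assertion it suffices, by (2), to show that
$$g_{ij}\ge\Omega^*(\delta)\text{ to the left of the window},\qquad g_{ij}\le-\Omega^*(\delta)\text{ to its right}.\tag{4}$$

**Inactive types.** Suppose $\lambda<1$, or that there is a reserve. The regret of an inactive type equals its expected payment. With probability at least $(q_{i1}-\bar q_{i1})/2$, all bidders are inactive and bidder $i$ makes a positive bid. In that event the total payment is $\Omega(\Delta)$. Therefore
$$q_{i1}\le\bar q_{i1}+O(n\epsilon/\Delta).\tag{5}$$
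In setting (a) of Theorem 1.1, inactive types cannot bid above level $1$, so $q_{i2}\le\bar q_{i1}$. In every case $q_{i2}=O^*(\delta)$.

**The case $\lambda=1$.** Let $\rho=\delta/(4m+4)$. Call a level $l\ge1$ *crowded* if two bidders each use it with probability at least $\rho$. At a crowded level $l$, every bidder finds that the highest rival bid is $l\Delta$ with probability at least $\rho/2$. Her share of such a tie is between $1/n$ and $1/2$.

Consider an anchor type of level $j\in[2:m]$. Bidding $j\Delta$ is optimal for it against every profile of rival bids. Relative to that bid, it loses

- at least $\rho\Delta/4$ by bidding at or below a crowded level $l<j$;
- at least $\rho\Delta/(2n)$ by bidding at or above a crowded level $l>j$;
- at least $\Delta/4$ by bidding $0$, since with probability at least $1/2$ no rival exceeds level $1$.

Suppose $j$ is not crowded. Let $Q\subseteq[m+1]$ be the maximal interval of uncrowded levels containing $j$. For each bidder, all but $O^*(\epsilon/\delta)$ of the mass of these anchor types bids in $Q$. So each bidder uses some level of $Q$ with probability at least $\rho$. As $n>m+1$, two bidders share such a level, which is a contradiction.

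Thus levels $2,\dots,m$ are crowded, and $\Theta^\pm_{ij}=\Omega^*(\delta)$ for $3\le j\le m$. Values are at least $j\Delta$ to the left of the window and at most $(j-1)\Delta$ to its right. So (1) gives (4).

**The case $\lambda<1$.** By (5), $W_{i1}\ge1-O^*(\delta)-1/n\ge1/2$. Also $C_{i1}\le\Delta$, so an active type that bids $0$ has regret $\Omega^*(1)$. Together with (5), this gives $|q_{i1}-\bar q_{i1}|=O^*(\epsilon/\delta)$. Reset $q_{i1}$ to $\bar q_{i1}$, and reset each other $q_{ij}$ to $\min(q_{ij},\bar q_{i1})$. Expected regrets remain $O^*(\epsilon/\delta)$.

Let each active type switch to its bid under $\bar q$, and divide its gain by its value, which is $\Omega^*(1)$. The gain is at most the regret, so
$$\sum_i\sum_{j\ge2}\int_{q_{ij}}^{\bar q_{ij}}\Big(W_{ij}(q)-\frac{C_{ij}(q)}{V_i(s)}\Big)ds\le O^*(\epsilon/\delta).$$
By (3) and the bound $\sum_{j\ge2}L_{ij}(q)=O^*(\delta)$, replacing $W_{ij}(q)$ by $L_{ij}(q)$ changes the left side by $O^*(\delta^3)$. Replacing $L_{ij}(q)$ by $L_{ij}(\bar q)$ then changes nothing. Indeed, $h=q-\bar q$ vanishes at $j=1$ and beyond the top level, so
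$$\sum_{i\ne k}\sum_{j\ge2}h_{ij}(h_{k,j-1}-h_{k,j+1})=0 .$$

For $2\le j\le m$, the resulting integrand is
$$\delta(1-\lambda)\big(1/\bar\tau_{ij}-1/V_i(s)\big)+O^*(\delta^2).$$
It is at least $\Omega^*(\delta)$ to the left of the window, at most $-\Omega^*(\delta)$ to the right, and $O^*(\delta)$ inside. So its integral is at least $\Omega^*(\delta)|h_{ij}|-O^*(\delta^3)$.

For $j>m$ we have $\bar q_{ij}=0$ and $C_{ij}\ge\delta(1-\lambda)-O^*(\delta^2)$. The integrand is then at most $-\Omega^*(\delta)$. For $j=m+1$ this uses $V_i\le v_{im}$, and for larger $j$ it uses $L_{ij}(\bar q)=0$. So the integral is at least $\Omega^*(\delta)|h_{ij}|$. Summing over all steps gives $\sum_{i,j}|h_{ij}|=O^*(\delta^2)$.

It follows from (3) that $W_{ij}=\Omega^*(\delta)$ and $\tau_{ij}(q)=\bar\tau_{ij}+O^*(\delta)$ for $2\le j\le m+1$. For $j>m+1$ we have $W_{ij}=O^*(\delta^2)$, so $g_{ij}<0$. Finally, $\tau_{i1}\le2\Delta$. Hence $q$ is single-peaked, and (4) holds because the anchor values are at distance $\Omega^*(1)$ from the jump points. ∎

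*Proof of Proposition 3.1.* For $a\in\mathcal I$, let $x_a$ be the point of $\mathcal X_a$ nearest to $(q_a-\bar q_a)/\omega$. Lemma 3.2 controls every entry on which $\tau_a$ depends, so Taylor expansion gives
$$\tau_a(q)=\bar\tau_a+\omega(\mathcal Jx)_a+O_P(\omega^2).$$
Put $F=(\mathcal J+D)x+c$. Divide (2) by $W_a\omega^2$ and use $\epsilon=\omega^3$. For every $y\in\mathcal X_a$ this gives
$$F_a(y-x_a)+\tfrac12D_{aa}(y-x_a)^2\ge-O_P(\omega).$$
Applying this inequality to the point $x_a+\sqrt\omega\,(y-x_a)$ yields $F_a(y-x_a)\ge-O_P(\sqrt\omega)$. ∎

**The Jacobian.** A bidder's jump points do not depend on her own strategy, so the diagonal blocks of $\mathcal J$ vanish. We now compute block $(i,k)$ for $i\ne k$, omitting the index $i$ where it is clear.

Let $\lambda=1$. Each row is a positive multiple of the gradient of $\log(\Theta^+_j/\Theta^-_j)$. To first order, $\Theta_j^+$ and $\Theta^-_{j+1}$ are both half of the rivals' total mass at level $j$. After scaling rows, the block is therefore
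$$\sum_l\frac{n-1}{\sum_{k'\ne i}p_{k'l}}\,f_lf_l^\top+O^*(\delta),\qquad f_l=e_l-e_{l+1},\tag{6}$$
restricted to the flexible steps.

Let $\lambda<1$. Define $B^+_j=B_j+(1-\mu)W_j=\mu+(1-\mu)H_j-\lambda G_j$, and
$$\begin{aligned}
X_j&=-\frac{\partial H_{ij}}{\partial q_{k,j+1}}=\frac12-\sum_{l\ne i,k}\Big(\frac{q_{lj}}6+\frac{q_{l,j+1}}3\Big)+O^*(\delta^2),\\
Y_j&=-\frac{\partial H_{ij}}{\partial q_{kj}}=\frac12-\sum_{l\ne i,k}\Big(\frac{q_{lj}}3+\frac{q_{l,j+1}}6\Big)+O^*(\delta^2).
\end{aligned}$$
Multiplying row $(i,j)$ by $2W_j^2/(\Delta B_j)$ turns it into $2(W_j\nabla B_j/B_j-\nabla W_j)$. So the off-diagonal entries of the block are exactly
$$(j,j+1):\ \ 2X_j=1+O^*(\delta),\qquad(j,j-1):\ \ -2Y_{j-1}B_j^+/B_j=-1+O^*(\delta).\tag{7}$$
The entry $(j,j)$ equals $2(Y_j-X_{j-1})+2(W_j/B_j)\,\partial B_j/\partial q_{kj}$, which is
$$\delta\Big(\frac23\sum_{l\ne i,k}d_{lj}-\chi\sum_{l\ne i}d_{lj}\Big)+O^*(\delta^2),\qquad\chi:=\frac{1-\mu-2\lambda}{1-\lambda}.\tag{8}$$
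The first-price auction has $\chi=1$, and the all-pay auction has $\chi=0$.

### 3.3 Reduction from generalized circuit

Split $\mathcal I$ into *output* coordinates $\mathcal O$ and *hidden* coordinates $\mathcal H$. A *$P$-frame* is a tuple $(M_0,E,K,\tilde K)$, with $|\mathcal I|\le P$ and all entries at most $P$ in absolute value, such that:

1. $K$ and $\tilde K$ are $\mathcal I\times\mathcal O$ matrices whose rows in $\mathcal O$ form the identity;
2. $M_0K=0$ and $\tilde K^\top M_0=0$;
3. the $\mathcal H\times\mathcal H$ submatrix of $M_0$ is monotone and has an inverse of norm at most $P$.

**Lemma 3.3 (Passing to the kernel).** *Given a $P$-frame, let $M=M_0+\eta E+O_P(\eta^2)$, where $\eta$ is a sufficiently small inverse polynomial in $P$. Let $c$ be supported on $\mathcal O$, with $\|c\|\le1$. Suppose $x$ is an $\eta^2$-solution of $\mathrm{Box}(M,\eta c)$ on $[0,1]^{\mathcal O}\times[-P^2-1,P^2+1]^{\mathcal H}$. Then $z=x_{\mathcal O}$ is an $O_P(\eta)$-solution of $\mathrm{Box}(\tilde K^\top EK,c)$.*

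*Proof.* The vector $h=x-Kz$ is supported on $\mathcal H$, and $F:=Mx+\eta c=M_0h+O_P(\eta)$. Test each $a\in\mathcal H$ with $y=(Kz)_a-\operatorname{sign}(M_0h)_a$ and sum the inequalities. This gives
$$h^\top M_0h+\|(M_0h)_{\mathcal H}\|_1\le O_P(\eta).$$
By property 3, $\|h\|=O_P(\eta)$. So each hidden coordinate is at distance at least $1/2$ from the ends of its interval, which forces $|F_a|\le2\eta^2$ on $\mathcal H$. Hence
$$F_{\mathcal O}=\tilde K^\top F+O_P(\eta^2)=\eta(\tilde K^\top EKz+c)+O_P(\eta^2).$$
Divide the inequalities for $a\in\mathcal O$ by $\eta$. ∎

**Proposition 3.4 (Simulation).** *Fix a format and a constant $\zeta>0$. Given $A$ as in Lemma 2.2, one can construct in polynomial time a $P$-frame with $P=\mathrm{poly}(N)$ and $\|\tilde K^\top EK-A\|\le\zeta$ that has the following property. For every sufficiently large integer $1/\eta$, one can compute a reference profile with $n\ge N$ and matrices $S,S',D$ as in Proposition 3.1, with parameters polynomial in $P/\eta$, such that*
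$$S\mathcal JS'+D=M_0+\eta E+O_P(\eta^2).$$
*A polynomial in $P$ is large enough for $1/\eta$.*

*Proof of hardness in Theorems 1.1 and 1.2.* Apply Proposition 3.4 with $\zeta=\zeta_0/2$. Add $\eta$ to $D$ at each output coordinate, which adds the identity to $\tilde K^\top EK$. Proposition 3.1 gives an auction whose approximate equilibria yield $\eta^2$-solutions of the box problem in Lemma 3.3. For a small inverse polynomial $\eta$, their outputs are $\zeta_0$-solutions of $\mathrm{Box}(I+A,c)$. Now apply Lemma 2.2. ∎

## 4 Second-price and all-pay auctions

We prove Proposition 3.4 in two cases at once. **Case I** is $\lambda=1$. **Case II** is $\lambda<1$ and $\chi=0$, which includes the all-pay auction.

### 4.1 The unperturbed system

Assume $N\ge8$, and let $m=4N+10$ and $r=N+1$. Bidders $1,\dots,r$ are *wires*, and they are flexible at every step in $[5:m-1]$. One more bidder, indexed by $0$, is the *probe*. For each $v\in[N]$ she is flexible at the steps $j_v-1,j_v,j_v+1$, where $j_v=4v+5$. The outputs are $z_i$ at coordinate $(i,5)$ for $i\le N$, and $u_v$ at coordinate $(0,j_v)$.

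In Case I, add bidders with no flexible coordinates until $n=m+2$, and take $p_{ij}=1$ and $\delta=\eta^2$. In Case II, take $n=N+2$ and $p_{ij}=1-j/m^2$. Here we fix a small inverse polynomial $\delta$ before choosing $\eta$, allow $P$ to be polynomial in $1/\delta$, and put $\gamma=\delta^2$.

All blocks $(i,k)$ with $i\ne k$ are now restrictions of one tridiagonal matrix $T$. In Case I we read $T$ from (6), dropping the error $O^*(\eta^2)$. In Case II we rescale rows and columns, step by step, by factors $1+O^*(\delta)$ so that the entries (7) become exactly $\pm1$. By (8), the diagonal entries $t_j$ then lie between $\delta$ and $O^*(\delta)$.

The table defines the diagonal $D^{\mathrm w}$ of each wire, the diagonal $D^{\mathrm p}$ of the probe, and some vectors. Triples refer to the steps $j-1,j,j+1$ with $j=j_v$.

| | Case I | Case II |
|---|---|---|
| $T_{l,l-1},\,T_{ll},\,T_{l,l+1}$ | $-1,\ 2,\ -1$ | $-1,\ t_l,\ 1$ |
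| $\Omega_{ll}$ (diagonal matrix) | $1$ | $(-1)^{l+1}$ |
| $\varphi_l$ | $(-1)^{l+1}$ | $1$ for odd $l$, $0$ for even $l$ |
| $D^{\mathrm w}_{ll}$ | $4$, but $3$ at both ends | $t_l$ for odd $l$, $1/\gamma$ for even $l$ |
| $\bar x^v$ | $(\frac14,-\frac12,\frac14)$ | $(-\gamma,-1,\gamma)$ |
| $\bar u^v$ | $(\frac{1-r}4,\frac{r+1}2,\frac{1-r}4)$ | $((r-1)\gamma,\ r,\ (1-r)\gamma)$ |
| $D^{\mathrm p}$ | $(\frac{4r}{r-1},\frac{3r}{r+1},\frac{4r}{r-1})$ | $(\frac{r(1/\gamma+t_{j-1})}{r-1},\ t_j-2\gamma,\ \frac{r(1/\gamma+t_{j+1})}{r-1})$ |

Let $M_0$ have off-diagonal blocks $T$ and these diagonal blocks. Direct substitution gives
$$D^{\mathrm w}\varphi=T\varphi,\qquad(r-1)\bar x^v+\bar u^v=e_{j_v},\qquad D^{\mathrm w}\bar x^v=-Te_{j_v}.$$
It also gives $D^{\mathrm p}\bar u^v+rT\bar x^v=0$ at every flexible step of the probe.

Given outputs $(z,u)$, put $z_r=-\sum_{i\le N}z_i$ and $\hat u_v=u_v/\bar u^v_{j_v}$. Define $x=K(z,u)$ by
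$$x_i=z_i\varphi+\sum_v\hat u_v\bar x^v\quad(i\in[r]),\qquad x_0=\sum_v\hat u_v\bar u^v .$$
The sum of the vectors of wire $i$'s rivals is then
$$w_i=-z_i\varphi+\sum_v\hat u_ve_{j_v}.$$
The identities above show that $M_0K=0$. Let $\Omega$ act on each bidder's coordinates and set $\tilde K=\Omega K$. Since $\Omega M_0$ is symmetric, $\tilde K^\top M_0=0$. All outputs lie at odd steps, so property 1 holds.

**Lemma 4.1.** *The hidden submatrix of $M_0$ is monotone and has an inverse of polynomial norm.*

*Proof.* Let $x$ be supported on $\mathcal H$. Put $y=\sum_{i\ge0}x_i$ and $T_s=(T+T^\top)/2$. Then
$$x^\top M_0x=y^\top T_sy+\sum_{i=1}^rx_i^\top(D^{\mathrm w}-T_s)x_i+x_0^\top(D^{\mathrm p}-T_s)x_0 .$$
The matrix $T_s$ is positive definite, with least eigenvalue at least an inverse polynomial. A wire's term equals $\sum_l(x_{il}+x_{i,l+1})^2$ in Case I, and it is a nonnegative diagonal form in Case II. The probe's hidden steps are pairwise non-adjacent, so her term is at least $\|x_0\|_2^2$. This proves monotonicity.

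Now suppose $\|x\|=1$ and $\|(M_0x)_{\mathcal H}\|=\rho\le1$. Call a quantity *small* if it is at most $\sqrt\rho$ times a polynomial. By the identity above, $y$ and $x_0$ are small. So for each $i\le N$, the vector $(D^{\mathrm w}-T)x_i$ is small at all steps after $5$, while $x_{i5}=0$.

In Case I, the sum of squares above shows that $x_i$ is small. In Case II, the odd rows, read from the last one downward, show that the even entries of $x_i$ are small. The even rows, read upward, then show that the odd entries are small. Finally $x_r=y-\sum_{i<r}x_i$ is small. Since $\|x\|=1$, the number $\rho$ is at least an inverse polynomial. ∎

### 4.2 Writing the circuit into the perturbation

Choose numbers $\theta_{iv}$, $\vartheta_{iv}$ and $\vartheta'_i$ for the wires, with $\sum_i\theta_{iv}=\sum_i\vartheta_{iv}=0$ for each $v$. We make three changes.

- Add $\eta\theta_{iv}$ to $p_{i,j_v+1}$ in Case I, and to $\bar q_{i,j_v}$ in Case II.
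- Add $\eta\vartheta_{iv}$ to $D$ at $(i,j_v)$.
- Add $\eta\vartheta'_i$ to $D$ at $(i,5)$.

For small $\eta$, the reference profile remains valid and $D$ remains nonnegative. We keep the row scalings of (6) and (7), evaluated at the new profile, together with the fixed rescalings of Section 4.1. Let $E$ be the first-order change in the resulting matrix.

Block $(i,k)$ does not depend on bidder $i$'s profile, and it is symmetric in the bidders other than $i$ and $k$. Their perturbations sum to $-\theta_{iv}-\theta_{kv}$, where we set $\theta=0$ for bidders who are not wires. So block $(i,k)$ of $E$ is
$$\sum_v(\theta_{iv}\mathsf R_v+\theta_{kv}\mathsf C_v)$$
for tridiagonal matrices $\mathsf R_v,\mathsf C_v$ supported within distance two of $j_v$. For vectors $x'$ and $x$ with rival sums $w'_i$ and $w_i$, these blocks contribute
$$\sum_{v,i}\theta_{iv}\big(x_i'^\top\mathsf R_vw_i+w_i'^\top\mathsf C_vx_i\big)$$
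to $x'^\top Ex$.

Substitute $x=K(z,u)$ and $x'=\tilde K(z',u')$, and note that $\Omega\varphi=\varphi$. The terms in $\hat u'\hat u$ vanish because $\theta$ and $\vartheta$ sum to zero over the wires. The terms in $z'z$ have the form $\sum_{i\le r}z'_iz_i(\vartheta'_i+\cdots)$, and we choose each $\vartheta'_i$ to cancel its bracket. What remains is
$$\sum_{v}\sum_{i\le r}\Big[z'_i\hat u_v\big(\theta_{iv}\pi_v+\vartheta_{iv}\bar x^v_{j_v}\big)+\hat u'_vz_i\big(\theta_{iv}\pi'_v+\vartheta_{iv}\bar x^v_{j_v}\big)\Big],\tag{9}$$
where
$$\pi_v=\varphi^\top(\mathsf R_ve_{j_v}-\mathsf C_v\bar x^v),\qquad\pi'_v=\big(e_{j_v}^\top\mathsf C_v-(\Omega\bar x^v)^\top\mathsf R_v\big)\varphi .$$

**Lemma 4.2 (Asymmetry).** *$|\pi_v-\pi'_v|$ is at least an inverse polynomial.*

This lemma completes the construction. Since $z_r=-\sum_{i\le N}z_i$, the form (9) depends only on the differences $\theta_{iv}-\theta_{rv}$ and $\vartheta_{iv}-\vartheta_{rv}$, and these can be chosen freely. We have $|\bar x^v_{j_v}|\ge1/2$. So for each pair $(i,v)$, a $2\times2$ linear system with a polynomially bounded solution makes the two coefficients equal to $A'_{iv}$ and $A''_{vi}$. Then $\tilde K^\top EK=A$, which proves Proposition 3.4 in Cases I and II.

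*Proof of Lemma 4.2.* Write $j=j_v$ and drop the index $v$.

**Case I.** By (6), $\mathsf R=f_{j+1}f_{j+1}^\top/(n-1)$ and $\mathsf C=0$. We have $f_{j+1}^\top e_j=0$, $f_{j+1}^\top\bar x=1/4$ and $f_{j+1}^\top\varphi=-2$. Therefore $\pi=0$ and $\pi'=1/(2n-2)$.

**Case II.** The entries $\mathsf R_{jj}$ and $\mathsf C_{jj}$ cancel in the difference, which leaves
$$\pi-\pi'=\gamma(\nu_{j-1}-\nu_{j+1}),\qquad\nu_l=\mathsf R_{l,l-1}+\mathsf R_{l,l+1}+\mathsf C_{l-1,l}+\mathsf C_{l+1,l}.$$
Since $T_{l,l\pm1}=\pm1$, each summand is, up to sign, a logarithmic derivative of an entry in (7). The fixed rescalings therefore drop out.

Let $\partial$ denote differentiation in the entry $q_{\cdot j}$ of a single third bidder. The quantities $X,Y$ omit bidders $i$ and $k$, so their first-order change is $-(\theta_i+\theta_k)\partial$. The quantities $B,B^+$ omit only $i$, so their change is $-\theta_i\partial$. Hence
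$$\nu_l=-\partial\Big(\log\frac{X_l}{Y_l}+\log\frac{X_{l-1}}{Y_{l-1}}+\log\frac{B_l}{B_l^+}\Big).$$
Keeping the terms that depend on $q_{\cdot j}$, we obtain
$$\nu_{j-1}-\nu_{j+1}=\partial\log\frac{X_j}{Y_j}-\partial\log\frac{X_{j-1}}{Y_{j-1}}-(1-\mu)\Big(\frac{Y_j}{B_{j+1}}+\frac{X_{j-1}}{B^+_{j-1}}\Big).\tag{10}$$

The integrands of $X_j$ and $Y_j$ are $t$ and $1-t$ times a common multiple of $\prod_{l\ne i,k}(1+(t-\frac12)\beta_l)$, where
$$\beta_l=\frac{q_{lj}-q_{l,j+1}}{1-(q_{lj}+q_{l,j+1})/2}.$$
The substitution $t\mapsto1-t$ shows that $\log(X_j/Y_j)$ is odd in $\beta$. It thus equals $\frac13\sum_l\beta_l$ plus terms of degree at least three. Write $\bar q_j$ for the common reference entry. Differentiating, the first two terms of (10) each contribute $\frac13(1+\bar q_j)+O^*(\delta^2)$.

Since $\chi=0$, we have $1-\mu=2\lambda$. So $B_{j+1}$ and $B^+_{j-1}$ both equal $1-\lambda-\lambda(n-1)\bar q_j+O^*(\delta^2)$. With $\alpha=2\lambda/(1-\lambda)$, expression (10) becomes
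$$\frac23(1+\bar q_j)-\alpha\Big(1-\frac{n-2}6(\bar q_{j-1}+4\bar q_j+\bar q_{j+1})+\frac\alpha2(n-1)\bar q_j\Big)+O^*(\delta^2).$$
If $\alpha\ne2/3$, this is a nonzero constant plus $O^*(\delta)$. If $\alpha=2/3$, it equals
$$\tfrac19\big(2n\bar q_j+(n-2)(\bar q_{j-1}+\bar q_{j+1})\big)+O^*(\delta^2)\ \ge\ \delta.\qquad∎$$

## 5 First-price auctions and the remaining mixtures

We now prove Proposition 3.4 for $\lambda<1$ and $\chi\ne0$. Take $D=0$. Let $p_{1j}=2(1-j/m^2)$, and let $p_{ij}=1-j/m^2$ for $i\ne1$. By (7) and (8), the scaled Jacobian is
$$M_0+\delta E_0+O^*(\delta^2),$$
where $E_0$ has entries $O^*(1)$ and
$$(M_0x)_{ij}=\sum_{k\ne i}(x_{k,j+1}-x_{k,j-1}).$$
The matrix $M_0$ is skew-symmetric for every choice of flexible coordinates. It is therefore monotone, and we may take $\tilde K=K$.

**Step 1: Transitions.** The flexible steps run from $5$ to an odd step $m-1$. We call the vector $\xi\in\mathbb R^n$ at an odd step the *state*; it is zero outside the bidders flexible there. Suppose consecutive odd steps have flexible sets $\mathcal A,\mathcal A'$ and states $\xi,\xi'$. Let $\mathcal S$ be the flexible set at the even step between them. The rows of $M_0x=0$ at that even step say
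$$\xi'_k-\xi_k=\beta\quad\text{for }k\in\mathcal S,\qquad\text{where }\beta=\sum_l\xi'_l-\sum_l\xi_l.\tag{11}$$
We always have $|\mathcal A'|\ge2$. We take either $\mathcal S=\mathcal A'$, or $\mathcal S$ equal to $\mathcal A'$ with one member replaced by a non-member. In both cases (11) is a square system for $\xi'$ whose inverse has polynomial norm. It defines a linear *transition* $\xi\mapsto\xi'$.

The outputs are the $2N$ coordinates flexible at step $5$. Given outputs $z\in\mathbb R^{2N}$, let $Kz$ consist of the successive states at odd steps and of zeros at even steps. Then $M_0K=0$.

**Step 2: An addition gadget.** We use a set $\mathcal R$ of $r=4N+4$ bidders, called *registers*. There are $2N$ input registers, $2N$ negative registers, two spare registers, and the two work registers $1$ and $2$. We also use $r-1$ *blanks*, a helper $g$, and a bidder $o$ who is never flexible at an odd step. Thus $n=2r+1$.

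Two transitions are immediate from (11), and both have $\beta=0$.

- *Hold.* If $\mathcal A\subseteq\mathcal A'=\mathcal S=\mathcal R$, the state is unchanged.
- *Pour $b$ into $k$.* If $\mathcal A'=(\mathcal A\setminus\{b\})\cup\{k\}$ and $\mathcal S=(\mathcal A'\setminus\{k\})\cup\{o\}$, the content of $b$ is moved to $k$ and added to it.

Now start with $\mathcal A=\mathcal R$, choose a source register $h$, and let $x=\xi_h$. Choose nonnegative integers $(c_k)_{k\in\mathcal R}$ with $c_h=1$ and $\sum_kc_k=r-1$. The gadget has three parts.

1. Let $\mathcal A'$ consist of $\mathcal R\setminus\{h\}$, the blanks and $g$, and let $\mathcal S=(\mathcal A'\setminus\{g\})\cup\{h\}$. The equation for $h$ gives $\beta=-x$. So the $2r-2$ members of $\mathcal A'\setminus\{g\}$ each lose $x$, and $g$ receives $(2r-2)x$.
2. Pour $c_k$ blanks into each register $k$, one at a time.
3. Let $\mathcal A'=\mathcal S=\mathcal R$. Then $r\beta-(2r-2)x=\beta$, so every register gains $\beta=2x$.

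The net effect is $\xi_k\mapsto\xi_k+(1-c_k)\xi_h$ for every register $k$. We use two instances, with $c_k=1$ for all registers not mentioned. Setting $c_k=0$ *adds* $\xi_h$ to register $k$. Setting $c_k=2$, and $c=0$ on the two spare registers, *subtracts* $\xi_h$ from register $k$ and adds it to both spares.

**Step 3: The program.** Let $\Lambda$ be a large polynomial in $N$. The input registers initially contain $z$. Begin with one hold. Then use subtraction to store each $-z_i$ in its negative register.

A *stage* $(i,k,\ell)$, where $\ell$ is an integer, does the following. It loads $\Lambda z_i$ into register $1$ and $\operatorname{sign}(\ell)\Lambda z_k$ into register $2$, using $2\Lambda$ additions. It then holds $|\ell|$ times. Finally it clears both work registers with $2\Lambda$ additions from the registers of opposite sign. The program will have $O(N^2)$ stages, each with $|\ell|\le\mathrm{poly}(n)\Lambda^2$. So $m$ is polynomial in $N$, and $m\ge\Lambda$.

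We check property 3. Up to reordering, the hidden submatrix of $M_0$ is $\begin{pmatrix}0&-U^\top\\U&0\end{pmatrix}$, where $U$ is the square block-bidiagonal system formed by the equations (11). Each block of $U^{-1}$ is a product of consecutive transitions times the inverse of one system (11).

Such products have polynomial norm, for the following reasons. A part of one gadget contains at most two transitions other than pours, and pours do not increase the $\ell_1$ norm. A whole gadget adds an input register to non-input registers, or a negative register to a work register. So a product of at most $m$ whole gadgets and holds has entries $O(m^2)$. Property 3 follows.

**Step 4: The effective matrix.** The columns of $K$ are supported on odd steps, and $E_0$ links only equal or adjacent steps. Hence only the entries (8) contribute to $(Kz')^\top E_0Kz$. They are $O(n)$, and the entries for the pairs $(1,2)$ and $(2,1)$ are $a+O(n/m)$ and $a'+O(n/m)$, where
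$$a=\tfrac23(n-2)-\chi(n-1),\qquad a'=a-\chi .$$
Note that $a+a'=(\frac43-2\chi)n-\frac83+\chi$. This equals $-2$ if $\chi=2/3$, and otherwise it grows linearly with $n$ in absolute value. Since $\chi\ne0$, we get $|a^2-a'^2|=\Omega(1)$ for large $n$.

Let $\|z\|,\|z'\|\le1$. Throughout the program the work registers hold $O(\Lambda)$, and all other bidders hold $O(n)$. The transitions outside the holding periods number $\mathrm{poly}(n)\Lambda$, so they contribute $\mathrm{poly}(n)\Lambda^3$ in total. The diagonal blocks of $E_0$ vanish and $m\ge\Lambda$. So the holding period of stage $(i,k,\ell)$ contributes
$$\ell\Lambda^2(a\,z'_iz_k+a'z'_kz_i)+O\big(\mathrm{poly}(n)|\ell|\Lambda\big).$$

For each nonzero entry $A_{ik}$, run the two stages $(i,k,\ell_1)$ and $(k,i,\ell_2)$, where $\ell_1$ and $\ell_2$ are the integers nearest to
$$\frac{\Lambda^2A_{ik}\,a}{a^2-a'^2}\qquad\text{and}\qquad-\frac{\Lambda^2A_{ik}\,a'}{a^2-a'^2}.$$
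Up to rounding, their terms in $z'_kz_i$ cancel and their terms in $z'_iz_k$ sum to $\Lambda^4A_{ik}$. Therefore
$$K^\top E_0K=\Lambda^4A+O\big(\mathrm{poly}(n)\Lambda^3\big).$$
Since $n$ does not depend on $\Lambda$, we can choose $\Lambda=\mathrm{poly}(N)$ so that $E=E_0/\Lambda^4$ satisfies $\|K^\top EK-A\|\le\zeta$. Taking $\delta=\eta/\Lambda^4$ completes the proof of Proposition 3.4. ∎

## References

- [BH04] A. Blume and P. Heidhues. All equilibria of the Vickrey auction. *J. Economic Theory*, 2004.
- [BNS07] L. Blumrosen, N. Nisan and I. Segal. Auctions with severely bounded communication. *JAIR*, 2007.
- [CCC+26] M. Chen, X. Chen, H. Cui, W. Pires and J. Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858.
- [CDT09] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
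- [CKK21] X. Chen, C. Kroer and R. Kumar. The complexity of pacing for second-price auctions. arXiv:2103.13969.
- [CP23] X. Chen and B. Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. *STOC*, 2023. arXiv:2303.16388.
- [EY10] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Computing*, 2010.
- [FGH+23] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos and D. Poças. On the complexity of equilibrium computation in first-price auctions. *SIAM J. Computing*, 2023.
- [FGHK24] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender and C. Kokkalis. On the computation of equilibria in discrete first-price auctions. arXiv:2402.12068.
- [FGHK25] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender and C. Kokkalis. Equilibrium computation in first-price auctions with correlated priors. arXiv:2506.05322.
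- [FGHK26] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender and C. Kokkalis. Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317.
- [Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- [Plu92] M. Plum. Characterization and computation of Nash-equilibria for auctions with incomplete information. *Int. J. Game Theory*, 1992.
- [RH94] M. Rothkopf and R. Harstad. On the role of discrete bid levels in oral auctions. *European J. Operational Research*, 1994.
- [Rub18] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Computing*, 2018.
- [Shi26] N. Shimizu. FIXP-completeness in second-price auctions. arXiv:2611.00543.
- [Vic61] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *J. Finance*, 1961.

## A Membership in PPAD

Partition the value range into cells of width $\Delta/\lceil4/\epsilon\rceil$. Treat each pair of a bidder and a cell as an agent whose value is the left endpoint of the cell. In setting (a) of Theorem 1.1, allow the agent only the two levels that enclose her cell. By (1), one of these is always a best response among all levels.

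The agents' expected utilities are polynomials in their mixed strategies, and the formulas of Section 2.1 evaluate them in polynomial time. Nash's map for this game is therefore computable in polynomial time and has a polynomial Lipschitz constant. Finding an approximate fixed point of such a map is in PPAD [EY10]. A sufficiently accurate inverse-polynomial approximation gives every agent regret at most $\epsilon/2$.

Restoring the true values adds at most $\epsilon/4$ to each regret. The monotone rearrangement of Section 2.1 then gives a pure $\epsilon$-approximate BNE. It preserves the restriction in setting (a), because the allowed levels are non-decreasing in the value. ∎
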